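\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\Exp}{\operatorname{Exp}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\xb}{\overline{x}}

\begin{document}

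\title{A short convergence proof for the\\Riemannian augmented Lagrangian method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu and Boumal proved that a feasible limit point of their Riemannian augmented Lagrangian method is a KKT point whenever the active constraint gradients are linearly independent there. For equality constraints and a second-order subsolver, they also obtained second-order necessary conditions. The existing proofs follow a sequence of multiplier estimates and must show that it does not escape to infinity. We give a shorter proof in which this step does not occur. The active constraints are used as coordinates, so that the penalty drops out of the partial derivatives in all the other coordinates. The first- and second-order conclusions then follow by continuity. The same argument covers the smoothed exact penalty method, with fixed or growing penalty weight.
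\end{abstract}

\section{Introduction}

This note concerns algorithms for the constrained problem
\begin{equation}\label{eq:problem}
\begin{aligned}
& \min_{x \in \calM} & & f(x)\\
& \text{subject to} & & g_i(x) \le 0 \text{ for } i \in \calI = \{1,\dots,n\},\\
& & & h_j(x) = 0 \text{ for } j \in \calE = \{n+1,\dots,n+m\}.
\end{aligned}
\end{equation}
Here $\calM$ is a smooth finite-dimensional Riemannian manifold, and all the functions are of class $C^2$. Liu and Boumal~\cite{LB} approach~\eqref{eq:problem} by keeping $x$ on the manifold and moving the other constraints into the cost. Their main convergence theorem, \cite[Prop.~3.2]{LB}, is about the resulting Riemannian augmented Lagrangian method (RALM). It states that, if the subproblems are solved to approximate stationarity, then every feasible limit point satisfying the linear independence constraint qualification (LICQ) is a Karush--Kuhn--Tucker (KKT) point. Its second-order counterpart is~\cite[Prop.~3.4]{LB}.

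The obstacle in both results is that the penalty parameter $\rho_k$ may diverge. The gradient of the $k$th subproblem then has coefficients such as $\gamma_j^k+\rho_k h_j(x_{k+1})$, called multiplier estimates, whose size is not known in advance. All the proofs we know first show that these estimates are bounded or convergent, and then pass to the limit in an approximate KKT system.

We cancel these terms instead. A penalty depends on $x$ only through the values of the constraints, and under LICQ each active constraint can be varied while the others stay fixed. However large $\rho_k$ is, the penalty has zero derivative in directions that fix the constraints, and nonnegative derivative in the direction that raises one $g_i$. This gives bounds on partial derivatives of the single function $f$, and their limits are the KKT conditions.

\subsection{Contributions}

Our main contribution is a simpler proof of the first- and second-order results for RALM, with no added hypotheses. Of the usual argument we keep one step, which shows that inactive constraints eventually leave the subproblem. Everything else rests on inverting one Jacobian matrix. Compared with earlier proofs:
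\begin{itemize}
\item There are no multiplier estimates to bound, normalize or pass to the limit. The KKT multipliers are read off as partial derivatives of $-f$ at the limit point.
\item The Hessian of the augmented Lagrangian is never expanded. The test directions for the second-order result are the ones already used at first order.
\item Only real-valued functions are passed to the limit, so parallel transport is not needed. Neither proof has a case distinction, a compactness argument, or an appeal to the implicit function theorem or to Farkas' lemma.
\end{itemize}

Because the argument ignores the shape and size of the penalty, it also proves the convergence result for the smoothed exact penalty method~\cite[Prop.~4.2]{LB}, without the assumption that the penalty weight stays fixed. To make the note a complete account of the five propositions that~\cite{LB} gives for its methods, we include short proofs of the other two, on global subsolvers and on exactness. Those two proofs are condensed versions of known arguments.

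The propositions are stated in Sections~\ref{sec:alm} and~\ref{sec:epm}, with the numbers they have in the arXiv version of~\cite{LB}. The proofs are in the appendices, the main ones in Appendices~\ref{app:first} and~\ref{app:second}. They use no result from the optimization literature.

\subsection{Related literature}

Liu and Boumal~\cite{LB} adapt Euclidean arguments of Andreani et al.~\cite{ABMS,AHRS}. Their first-order proof uses two lemmas on parallel transport, and splits into cases according to whether the penalty parameters, and then the multiplier estimates, are bounded. Their second-order proof adds an implicit function argument and an expansion of the Hessian. Our treatment of inactive constraints is a rearrangement of the one in~\cite{ABMS,LB}.

Yamakawa and Sato~\cite{YS} show that feasible limit points of the method satisfy an approximate KKT condition. Building on this, Andreani et al.~\cite{ACFH,ACFHP} obtain KKT points under constraint qualifications weaker than LICQ; we do not recover those more general theorems. Recently, Birgin et al.~\cite{BFHMP} analyze sharp and smoothed augmented Lagrangians with growing penalties on manifolds. They bound the multiplier estimates by normalization and contradiction~\cite[Lemma~2.5]{BFHMP}. The shortest earlier route we know is the textbook one for equality constraints in Euclidean space, where a least-squares formula shows that the estimates converge; see Bertsekas~\cite[\S4.2]{Ber} and Nocedal and Wright~\cite[Thm.~17.2]{NW}. It is the closest to ours in that it also uses LICQ through a matrix inverse. In our proof, convergence of the estimates is a by-product that is never used; see the end of Appendix~\ref{app:first}.

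The geometric ingredients are classical. Active constraints serve as local coordinates in the book of Jongen, Jonker and Twilt~\cite{JJT}. May~\cite{May} uses a basis dual to the constraint differentials to read off the multipliers and their signs at a local minimizer. Goyens, Eftekhari and Boumal~\cite{GEB} measure criticality of infeasible points on the level sets of equality constraints, and use the fact that the gradient of a quadratic penalty is normal to those sets. What we add is the observation that these tools, applied along the iterates, make the analysis of multiplier estimates unnecessary at both orders.

\section{Preliminaries and notations}

\subsection{Gradients and Hessians on manifolds}

We write $\langle\cdot,\cdot\rangle$ for the metric, $\nabla$ for the Riemannian connection and $\Exp$ for the exponential map; see~\cite{AMS}. A vector field $V$ acts on a differentiable function $\phi$ by $V\phi=\langle\grad\phi,V\rangle$. The Hessian is $\Hess\phi[v]=\nabla_v\grad\phi$. For $\phi$ of class $C^2$ and $V$ of class $C^1$, the product rule gives
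\begin{equation}\label{eq:VV}
V(V\phi)=\langle \Hess\phi[V],V\rangle+\langle\grad\phi,\nabla_VV\rangle,
\end{equation}
and all three terms are continuous functions of the point.

\subsection{Optimality conditions}

The definitions below are those of~\cite{YZS,LB}. To treat the constraints together, put $c_i=g_i$ for $i\in\calI$ and $c_j=h_j$ for $j\in\calE$. The feasible set is $\Omega$. The active set at $x\in\Omega$ is $\calA(x)=\{a\in\calI\cup\calE : c_a(x)=0\}$. For multipliers $\mu=(\lambda,\gamma)\in\reals^n\times\reals^m$, the Lagrangian is
\[
\calL(x,\mu)=f(x)+\sum_{a\in\calI\cup\calE}\mu_ac_a(x).
\]
Gradients and Hessians are always taken with respect to $x$.

\begin{definition}[LICQ]
A point $x\in\Omega$ satisfies LICQ if the vectors $\grad c_a(x)$, $a\in\calA(x)$, are linearly independent.
\end{definition}

\begin{definition}[KKT conditions]
A point $x^*\in\Omega$ is a KKT point with multipliers $\mu^*=(\lambda^*,\gamma^*)$ if $\grad\calL(x^*,\mu^*)=0$, $\lambda^*\ge0$, and $\lambda_i^*=0$ for $i\notin\calA(x^*)$.
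\end{definition}

The critical cone $\calC(x^*,\mu^*)$ of such a point consists of the $v\in\T_{x^*}\calM$ such that $\langle\grad c_a(x^*),v\rangle$ is nonpositive for each active inequality with zero multiplier, and zero for every other active constraint.

\begin{definition}[Second-order sufficient conditions (SOSC)]
A KKT point $x^*$ with multipliers $\mu^*$ satisfies SOSC if $\langle\Hess\calL(x^*,\mu^*)[v],v\rangle>0$ for every nonzero $v\in\calC(x^*,\mu^*)$.
\end{definition}

\section{Riemannian augmented Lagrangian methods}\label{sec:alm}

At iteration $k$, RALM holds a penalty parameter $\rho_k$ and multipliers $\mu^k=(\lambda^k,\gamma^k)$. It asks a subsolver to approximately minimize the augmented Lagrangian
\begin{equation}\label{eq:Lk}
L_k(x)=f(x)+\frac{\rho_k}{2}\sum_{i\in\calI}\max\Big\{0,\,g_i(x)+\frac{\lambda_i^k}{\rho_k}\Big\}^2+\frac{\rho_k}{2}\sum_{j\in\calE}\Big(h_j(x)+\frac{\gamma_j^k}{\rho_k}\Big)^2 .
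\end{equation}
Algorithm~\ref{algo:ralm} is~\cite[Alg.~1]{LB} with the final tolerance $\epsilon_{\min}$ set to zero, as in all the convergence statements for it there. The stopping test is then never met, so we omit it. The map $\clip$ is the projection onto a fixed bounded box in $\reals^n\times\reals^m$.

\begin{algorithm}[ht]
\caption{RALM, after Liu and Boumal~\cite{LB}}\label{algo:ralm}
\KwIn{$x_0\in\calM$, multipliers $\mu^0$, and constants $\rho_0,\epsilon_0>0$, $\theta_\rho>1$, $\theta_\epsilon,\theta_\sigma\in(0,1)$.}
\For{$k=0,1,\dots$}{
Obtain $x_{k+1}$ from the subsolver, applied to $L_k$ with tolerance $\epsilon_k=\theta_\epsilon^k\epsilon_0$\;
$\mu^{k+1}=\clip\big(\mu^k+\rho_kc(x_{k+1})\big)$\;
$r_i^{k+1}=\max\{g_i(x_{k+1}),-\lambda_i^k/\rho_k\}$ for $i\in\calI$, and $r_j^{k+1}=h_j(x_{k+1})$ for $j\in\calE$\;
\eIf{$k=0$ \textup{or} $\|r^{k+1}\|_\infty\le\theta_\sigma\|r^k\|_\infty$}{$\rho_{k+1}=\rho_k$\;}{$\rho_{k+1}=\theta_\rho\rho_k$\;}
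}
\end{algorithm}

Besides $\epsilon_k\to0$, we use two properties of the updates. The sequence $\{\mu^k\}$ is bounded because of clipping, and
\begin{equation}\label{eq:alternative}
\rho_k\to\infty\qquad\text{or}\qquad r^k\to0 .
\end{equation}
Indeed, infinitely many failures of the test force $\rho_k\to\infty$, while after a last failure $\|r^k\|_\infty$ decays geometrically.

The conclusions depend on what the subsolver delivers. The strongest requirement is on function values.

\begin{proposition}\label{prop:global}
Let $z$ be a global minimizer of~\eqref{eq:problem}. Suppose the iterates of Algorithm~\ref{algo:ralm} satisfy $L_k(x_{k+1})\le L_k(z)+\epsilon_k$ for all $k$. Then every limit point of $\{x_k\}$ is a global minimizer of~\eqref{eq:problem}.
\end{proposition}
\begin{proof}
Appendix~\ref{app:global} condenses the argument of Birgin, Floudas and Mart\'inez~\cite{BFM}.
\end{proof}

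The main result asks only for approximate stationarity.

\begin{proposition}\label{prop:first}
Suppose the iterates of Algorithm~\ref{algo:ralm} satisfy
\begin{equation}\label{eq:tol1}
\|\grad L_k(x_{k+1})\|\le\epsilon_k\qquad\text{for all }k.
\end{equation}
Then every limit point $\xb\in\Omega$ of $\{x_k\}$ that satisfies LICQ is a KKT point of~\eqref{eq:problem}.
\end{proposition}
\begin{proof}
This is the subject of Appendix~\ref{app:first}.
\end{proof}

\begin{definition}[Weak second-order necessary conditions (WSONC)]
A KKT point $x^*$ with multipliers $\mu^*$ satisfies WSONC if $\langle\Hess\calL(x^*,\mu^*)[v],v\rangle\ge0$ for every $v\in\T_{x^*}\calM$ orthogonal to all $\grad c_a(x^*)$, $a\in\calA(x^*)$.
\end{definition}

As in~\cite{LB}, the second-order result is for problems without inequalities, where $L_k$ is of class $C^2$. The assumption $|\calE|<\dim\calM$ made there is not needed.

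\begin{proposition}\label{prop:second}
Let $\calI=\emptyset$. Suppose the iterates of Algorithm~\ref{algo:ralm} satisfy~\eqref{eq:tol1} and
\begin{equation}\label{eq:tol2}
\Hess L_k(x_{k+1})\succeq-\epsilon_k\,\mathrm{Id}\qquad\text{for all }k.
\end{equation}
Then every limit point $\xb\in\Omega$ of $\{x_k\}$ that satisfies LICQ also satisfies WSONC.
\end{proposition}
\begin{proof}
This is the subject of Appendix~\ref{app:second}.
\end{proof}

\section{Exact penalty method}\label{sec:epm}

The second method of~\cite{LB} is based on the nonsmooth function
\begin{equation}\label{eq:Q}
Q(x)=f(x)+\rho\sum_{i\in\calI}\max\{0,g_i(x)\}+\rho\sum_{j\in\calE}|h_j(x)|,
\end{equation}
which is exact in the following sense.

\begin{proposition}\label{prop:exact}
If $x^*$ satisfies SOSC with multipliers $\mu^*$ and $\rho>\|\mu^*\|_\infty$, then $x^*$ is a strict local minimizer of $Q$ on $\calM$.
\end{proposition}
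\begin{proof}
Appendix~\ref{app:exact} condenses the classical argument; see~\cite{HM} and~\cite[Thm.~6.9]{Rus}.
\end{proof}

\subsection{Smoothing technique}

For $u>0$, the functions $\max\{0,t\}$ and $|t|$ in~\eqref{eq:Q} are replaced by one of two pairs $P_u,S_u$:
\begin{align*}
P_u(t)&=u\log(1+e^{t/u}), & S_u(t)&=u\log(e^{t/u}+e^{-t/u}),\\
\text{or}\qquad P_u(t)&=\int_0^t\max\{0,\min\{1,s/u\}\}\,ds, & S_u(t)&=\sqrt{t^2+u^2}.
\end{align*}
These give the functions $Q^{\mathrm{lse}}$ and $Q^{\mathrm{lqh}}$ of~\cite{LB}. For both choices,
\begin{equation}\label{eq:slope}
0\le P_u'(t)\le e^{t/u}.
\end{equation}
With its three stopping parameters set to zero, the smoothing method~\cite[Alg.~2]{LB} produces an infinite sequence satisfying
\begin{equation}\label{eq:repms}
\|\grad Q_k(x_{k+1})\|\le\epsilon_k,\qquad Q_k=f+\rho_k\sum_{i\in\calI}P_{u_k}\circ g_i+\rho_k\sum_{j\in\calE}S_{u_k}\circ h_j .
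\end{equation}
Here $\epsilon_k=\theta_\epsilon^k\epsilon_0$, $u_k=\theta_u^ku_0$ and $\rho_{k+1}\in\{\rho_k,\theta_\rho\rho_k\}$, with $\epsilon_0,u_0,\rho_0>0$, $\theta_\epsilon,\theta_u\in(0,1)$ and $\theta_\rho>1$. Liu and Boumal prove the next statement for constant $\rho_k$.

\begin{proposition}\label{prop:smooth}
Whatever rule decides when $\rho_k$ increases, every limit point $\xb\in\Omega$ of the sequence in~\eqref{eq:repms} that satisfies LICQ is a KKT point of~\eqref{eq:problem}.
\end{proposition}
\begin{proof}
Appendix~\ref{app:smooth} derives this from the lemma behind Proposition~\ref{prop:first}.
\end{proof}

\section{Conclusion}

Under LICQ, stationarity of feasible limit points of these methods follows from two facts. Inactive constraints stop contributing to the gradient of the subproblem. Each active constraint enters only through a function of its value, and this function is nondecreasing for an inequality. Once the active constraints are used as coordinates, the size of their penalties plays no role, at first or at second order. Under weaker constraint qualifications such coordinates need not exist, and we refer to~\cite{YS,ACFH} for that setting.

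\begin{thebibliography}{99}

\bibitem{AMS}
P.-A. Absil, R.~Mahony, and R.~Sepulchre.
\newblock \emph{Optimization Algorithms on Matrix Manifolds}.
\newblock Princeton University Press, 2008.

\bibitem{ABMS}
R.~Andreani, E.~G. Birgin, J.~M. Mart\'inez, and M.~L. Schuverdt.
\newblock On augmented Lagrangian methods with general lower-level constraints.
\newblock \emph{SIAM J. Optim.}, 18(4):1286--1309, 2007.

\bibitem{ACFH}
R.~Andreani, K.~R. Couto, O.~P. Ferreira, and G.~Haeser.
\newblock Constraint qualifications and strong global convergence properties of an augmented Lagrangian method on Riemannian manifolds.
\newblock \emph{SIAM J. Optim.}, 34(2):1799--1825, 2024.

\bibitem{ACFHP}
R.~Andreani, K.~R. Couto, O.~P. Ferreira, G.~Haeser, and L.~F. Prudente.
\newblock Global convergence of an augmented Lagrangian method for nonlinear programming via Riemannian optimization.
\newblock \emph{SIAM J. Optim.}, 36(1):466--501, 2026.

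\bibitem{AHRS}
R.~Andreani, G.~Haeser, A.~Ramos, and P.~J.~S. Silva.
\newblock A second-order sequential optimality condition associated to the convergence of optimization algorithms.
\newblock \emph{IMA J. Numer. Anal.}, 37(4):1902--1929, 2017.

\bibitem{Ber}
D.~P. Bertsekas.
\newblock \emph{Nonlinear Programming}.
\newblock Athena Scientific, 2nd edition, 1999.

\bibitem{BFHMP}
E.~G. Birgin, O.~P. Ferreira, G.~Haeser, J.~G. Melo, and L.~F. Prudente.
\newblock Intrinsic sharp and smooth augmented Lagrangian methods for constrained optimization on Riemannian manifolds.
\newblock arXiv:2612.00257, 2026.

\bibitem{BFM}
E.~G. Birgin, C.~A. Floudas, and J.~M. Mart\'inez.
\newblock Global minimization using an augmented Lagrangian method with variable lower-level constraints.
\newblock \emph{Math. Program.}, 125:139--162, 2010.

\bibitem{GEB}
F.~Goyens, A.~Eftekhari, and N.~Boumal.
\newblock Computing second-order points under equality constraints: revisiting Fletcher's augmented Lagrangian.
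\newblock arXiv:2204.01448, 2022.

\bibitem{HM}
S.-P. Han and O.~L. Mangasarian.
\newblock Exact penalty functions in nonlinear programming.
\newblock \emph{Math. Program.}, 17:251--269, 1979.

\bibitem{JJT}
H.~Th. Jongen, P.~Jonker, and F.~Twilt.
\newblock \emph{Nonlinear Optimization in Finite Dimensions}.
\newblock Kluwer, 2000.

\bibitem{LB}
C.~Liu and N.~Boumal.
\newblock Simple algorithms for optimization on Riemannian manifolds with constraints.
\newblock \emph{Appl. Math. Optim.}, 82:949--981, 2020. arXiv:1901.10000.

\bibitem{May}
R.~May.
\newblock A simple proof of the Karush--Kuhn--Tucker theorem with finite number of equality and inequality constraints.
\newblock arXiv:2007.12483, 2020.

\bibitem{NW}
J.~Nocedal and S.~J. Wright.
\newblock \emph{Numerical Optimization}.
\newblock Springer, 2nd edition, 2006.

\bibitem{Rus}
A.~Ruszczy\'nski.
\newblock \emph{Nonlinear Optimization}.
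\newblock Princeton University Press, 2006.

\bibitem{YS}
Y.~Yamakawa and H.~Sato.
\newblock Sequential optimality conditions for nonlinear optimization on Riemannian manifolds and a globally convergent augmented Lagrangian method.
\newblock \emph{Comput. Optim. Appl.}, 81:397--421, 2022.

\bibitem{YZS}
W.~H. Yang, L.-H. Zhang, and R.~Song.
\newblock Optimality conditions for the nonlinear programming problems on Riemannian manifolds.
\newblock \emph{Pac. J. Optim.}, 10(2):415--434, 2014.

\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:first}}\label{app:first}

Let $\xb\in\Omega$ satisfy LICQ, and write $\calA=\calA(\xb)$. Fix a chart around $\xb$. By LICQ, we can select some of its coordinate functions, denoted $c_b$ for $b$ in a new index set $\calB$, so that the vectors $\grad c_a(\xb)$, $a\in\calA\cup\calB$, form a basis of $\T_{\xb}\calM$. In the chart, the Jacobian matrix of $(c_a)_{a\in\calA\cup\calB}$ is then invertible and of class $C^1$ near $\xb$. The columns of its inverse are $C^1$ vector fields $\partial_a$ such that, near $\xb$,
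\begin{equation}\label{eq:dual}
\partial_ac_b=\delta_{ab}\qquad\text{for all }a,b\in\calA\cup\calB .
\end{equation}
Thus $\{\partial_a\}$ and $\{\grad c_a\}$ are dual bases of each tangent space.

\begin{lemma}\label{lem:cancel}
Let $F_k=f+\sum_{a\in\calA}p_a^k\circ c_a$, where each $p_a^k\colon\reals\to\reals$ is differentiable, and is nondecreasing if $a\in\calI$. If $y_k\to\xb$ and $\|\grad F_k(y_k)\|\to0$, then $\xb$ is a KKT point.
\end{lemma}

\begin{proof}
By~\eqref{eq:dual} and the chain rule,
\[
\partial_bf=\partial_bF_k\quad\text{for }b\in\calB,\qquad\qquad\partial_if\le\partial_iF_k\quad\text{for }i\in\calA\cap\calI .
\]
At $y_k$ the right-hand sides tend to zero, since the fields $\partial_a$ are bounded near $\xb$. By continuity, $\partial_bf(\xb)=0$ and $\partial_if(\xb)\le0$. The expansion of $\grad f(\xb)$ in the basis $\{\grad c_a(\xb)\}$ is therefore
\[
\grad f(\xb)=\sum_{a\in\calA}\partial_af(\xb)\,\grad c_a(\xb).
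\]
So the KKT conditions hold with $\mu_a^*=-\partial_af(\xb)$ for $a\in\calA$ and $\mu_i^*=0$ for $i\in\calI\setminus\calA$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:first}]
Let $x_{k+1}\to\xb$ along an infinite set $K$ of indices, and let $i\in\calI\setminus\calA$. Suppose that $\lambda_i^k+\rho_kg_i(x_{k+1})\ge0$ for infinitely many $k\in K$. Along these indices,
\[
r_i^{k+1}=g_i(x_{k+1})\to g_i(\xb)<0,\qquad\text{and eventually}\qquad\rho_k\le\frac{\lambda_i^k}{|g_i(x_{k+1})|}=O(1).
\]
This contradicts~\eqref{eq:alternative}. Hence $\lambda_i^k+\rho_kg_i(x_{k+1})<0$ for all large $k\in K$, and the $i$th term of~\eqref{eq:Lk} vanishes on a neighborhood of $x_{k+1}$.

For large $k\in K$, then, $L_k$ agrees near $x_{k+1}$ with the function $F_k$ obtained by deleting its inactive terms. Since $t\mapsto\max\{0,t\}^2$ is differentiable and nondecreasing, $F_k$ has the form required in Lemma~\ref{lem:cancel}. By~\eqref{eq:tol1}, the lemma applies with $y_k=x_{k+1}$.
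\end{proof}

We note in passing that the multiplier estimates of earlier proofs are the numbers $(p_a^k)'(c_a(y_k))=\partial_aF_k(y_k)-\partial_af(y_k)$, $a\in\calA$. They therefore converge to $\mu_a^*$, although we never need this.

\section{Proof of Proposition~\ref{prop:second}}\label{app:second}

\begin{proof}
By Proposition~\ref{prop:first}, $\xb$ is a KKT point with some multipliers $\mu^*$. Put $\ell=\calL(\cdot,\mu^*)$ and keep the notation of Appendix~\ref{app:first}, where now $\calA=\calE$.

Let $v\in\T_{\xb}\calM$ be orthogonal to all $\grad h_j(\xb)$. By~\eqref{eq:dual}, $v=\sum_{b\in\calB}v_b\,\partial_b(\xb)$ for some numbers $v_b$, and the $C^1$ field $V=\sum_{b\in\calB}v_b\,\partial_b$ satisfies $Vh_j=0$ near $\xb$ for all $j\in\calE$. Both $L_k$ and $\ell$ differ from $f$ by a function of $h$ alone, so $V\ell=Vf=VL_k$ wherever $V$ is defined. Apply $V$ once more and use~\eqref{eq:VV}, \eqref{eq:tol1} and~\eqref{eq:tol2}. At $x_{k+1}$, for large $k\in K$, this gives
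\[
V(V\ell)=V(VL_k)\ge-\epsilon_k\big(\|V\|^2+\|\nabla_VV\|\big).
\]
The function $V(V\ell)$ and the function in parentheses on the right are continuous and independent of $k$. Hence $V(V\ell)(\xb)\ge0$. Since $\grad\ell(\xb)=0$, identity~\eqref{eq:VV} turns this into $\langle\Hess\ell(\xb)[v],v\rangle\ge0$.
\end{proof}

\section{Proof of Proposition~\ref{prop:global}}\label{app:global}

\begin{proof}
By the definition of $r^{k+1}$ and the feasibility of $z$,
\[
L_k(x_{k+1})=f(x_{k+1})+\frac{\rho_k}{2}\Big\|r^{k+1}+\frac{\mu^k}{\rho_k}\Big\|_2^2,\qquad L_k(z)\le f(z)+\frac{\rho_k}{2}\Big\|\frac{\mu^k}{\rho_k}\Big\|_2^2 .
\]
The hypothesis therefore gives
\begin{equation}\label{eq:global}
f(x_{k+1})+(\mu^k)^Tr^{k+1}+\frac{\rho_k}{2}\|r^{k+1}\|_2^2\le f(z)+\epsilon_k .
\end{equation}
Let $x_{k+1}\to\xb$ along $K$. Since $2\mu^Tr\ge-\|\mu\|_2^2-\|r\|_2^2$ and $\{\mu^k\}$ is bounded, \eqref{eq:global} bounds $(\rho_k-1)\|r^{k+1}\|_2^2$ from above on $K$. Under either alternative in~\eqref{eq:alternative}, it follows that $r^{k+1}\to0$ along $K$. As $g_i(x_{k+1})\le r_i^{k+1}$ and $h_j(x_{k+1})=r_j^{k+1}$, the point $\xb$ is feasible. The limit of~\eqref{eq:global}, with its quadratic term dropped, is $f(\xb)\le f(z)$.
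\end{proof}

\section{Proof of Proposition~\ref{prop:exact}}\label{app:exact}

\begin{proof}
Put $\ell=\calL(\cdot,\mu^*)$. Then $Q=\ell+\sum_{a\in\calI\cup\calE}\varphi_a\circ c_a$, where
\[
\varphi_i(t)=\rho\max\{0,t\}-\lambda_i^*t\quad(i\in\calI),\qquad\varphi_j(t)=\rho|t|-\gamma_j^*t\quad(j\in\calE).
\]
Each $\varphi_a$ is continuous and positively homogeneous. Since $\lambda^*\ge0$ and $\rho>\|\mu^*\|_\infty$, it is also nonnegative. Its zero set is $(-\infty,0]$ for an inequality with zero multiplier, and $\{0\}$ otherwise. So $v\in\calC(x^*,\mu^*)$ exactly when $\varphi_a(\langle\grad c_a(x^*),v\rangle)=0$ for all $a\in\calA(x^*)$.

Suppose $x^*$ is not a strict local minimizer of $Q$. Then there are positive numbers $t_k\to0$ and unit vectors $v_k\to v$ in $\T_{x^*}\calM$ such that $y_k=\Exp_{x^*}(t_kv_k)$ satisfies $Q(y_k)\le Q(x^*)=\ell(x^*)$. As $\grad\ell(x^*)=0$, Taylor's formula for $\ell\circ\Exp_{x^*}$ gives
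\[
0\le\sum_{a\in\calA(x^*)}\varphi_a(c_a(y_k))\le\ell(x^*)-\ell(y_k)=-\frac{t_k^2}{2}\langle\Hess\ell(x^*)[v],v\rangle+o(t_k^2).
\]
For active $a$ we have $c_a(y_k)/t_k\to\langle\grad c_a(x^*),v\rangle$, so dividing by $t_k$ and taking the limit shows that $v\in\calC(x^*,\mu^*)$. Dividing by $t_k^2$ instead shows that $\langle\Hess\ell(x^*)[v],v\rangle\le0$. Since $\|v\|=1$, this contradicts SOSC.
\end{proof}

\section{Proof of Proposition~\ref{prop:smooth}}\label{app:smooth}

\begin{proof}
Let $x_{k+1}\to\xb$ along $K$, and let $F_k$ be $Q_k$ with the terms $i\in\calI\setminus\calA(\xb)$ deleted. By~\eqref{eq:slope}, $F_k$ has the form required in Lemma~\ref{lem:cancel}. There is $\delta>0$ such that $g_i(x_{k+1})\le-\delta$ for each deleted $i$ and all large $k\in K$. For these indices,
\[
0\le\rho_kP_{u_k}'(g_i(x_{k+1}))\le\rho_0\,\theta_\rho^k\exp\!\big(-\delta\,\theta_u^{-k}/u_0\big)\to0 .
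\]
The vectors $\grad g_i(x_{k+1})$ have bounded norm on $K$, so the gradients of the deleted terms at $x_{k+1}$ tend to zero in norm. With~\eqref{eq:repms}, this gives $\|\grad F_k(x_{k+1})\|\to0$ along $K$, and Lemma~\ref{lem:cancel} applies.
\end{proof}

\end{document}
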